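# Four-Wise Independence Is the Threshold for Sampling in Rent-or-Buy Network Design

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The sampling method of Gupta, Kumar and Roughgarden marks each of $n$ unit demands with probability $1/M$, buys a network for the marked demands, and rents whatever else is needed. We determine how far the independence of the marks can be weakened.

- Three-wise independence is not enough. For every $M\ge2$ there are 3-wise independent marks under which *every* algorithm that chooses its purchases from the graph and the sample alone loses a factor $\Omega(\log(n/M))$ in expectation, even with a single sink.
- The standard moat-growing extensions of the method to multicommodity rent-or-buy fail at every fixed level of independence. For each $k\ge3$ there are instances with $M=2$ and $k$-wise independent marks on which they lose a factor $\Omega(n^{1/k})$, on every outcome.
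- Four-wise independence is enough. The original connected facility location algorithm then has ratio at most $\rho_{ST}+\pi$, where $\rho_{ST}$ is the Steiner tree ratio. A new Steiner forest subroutine gives a constant ratio in the multicommodity case.

## Keywords

Network design, limited independence, derandomization, lower bounds

## 1. INTRODUCTION

Gupta, Kumar and Roughgarden [13] showed that a random sample of the demands tells a network designer which edges to buy. They asked whether the randomness can be removed, and whether the method reaches harder problems. The classical way to remove randomness is to use $k$-wise independent coins and try every outcome. We find the limits of that approach. We begin with the problems and the class of algorithms.

**Multicommodity Rent-or-Buy** (MRoB). The input is a connected undirected graph with positive edge lengths $c_e$, a number $M>1$, and $n$ unit demands $(s_j,t_j)$. Repeated demands are allowed. Write $\ell$ for shortest-path distance, and $\ell_F$ for distance when the edges of $F$ are free. The task is to *buy* an edge set $F$ minimizing
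$$M\,c(F)+\sum_j \ell_F(s_j,t_j).$$
The $j$th term of the sum is the *rent* of demand $j$. The optimal cost is denoted by $Z^*$.

**Connected Facility Location** (CFL). We use the rooted version, in which every $t_j$ is the same root $r$. Some optimal solution then buys a single tree containing $r$ [13, 16]. The algorithm SIMPLECFL of [13] marks each demand with probability $1/M$ and buys a $\rho_{ST}$-approximate Steiner tree on $r$ and the marked demands. Every demand then pays its distance to the nearest of these points. With independent marks the ratio is at most $2+\rho_{ST}$.

**Sample-Based Algorithms.** An algorithm is *sample-based* if it chooses $F$ knowing only the graph, $M$, the root if there is one, and the marked demands. It may buy any edges, use private coins, and run for any length of time. Throughout, each demand is marked with probability exactly $1/M$. The marks are *$k$-wise independent* if any $k$ of them are mutually independent. Our upper bounds hold for all such distributions, and our lower bounds exhibit bad ones.

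### *Our Results*

1. For every $M\ge2$, suitable 3-wise independent marks force every sample-based CFL algorithm to have expected ratio $\Omega(\log(n/M))$. The graph has quasi-polynomial size. Against SIMPLECFL a path suffices, and every outcome is bad. The order of growth is tight, even for pairwise independent marks.

2. The MRoB algorithms of [4, 9, 12] have constant ratio with independent marks. For every fixed $k\ge3$, we give instances with $M=2$ and $k$-wise independent marks on which all their outcomes cost $\Omega(n^{1/k})Z^*$. This holds for every subroutine that is *local* in the sense of Section 3.

3. With 4-wise independent marks, SIMPLECFL has ratio at most $\rho_{ST}+\pi$, and a new polynomial-time sample-based MRoB algorithm has constant ratio.

For both problems, therefore, $k=4$ is the least value at which $k$-wise independence guarantees a constant ratio for some sample-based algorithm. The virtual private network (VPN) algorithm of [13] has the same threshold.

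### *Related Work*

Gupta, Srinivasan and Tardos [14] analyzed the single-sink algorithm with $k$-wise independent marks, for a sufficiently large constant $k$, in order to compute cost shares. Our single-sink upper bound adds a short proof and an explicit ratio at $k=4$. We know of no earlier lower bound on the independence these algorithms need, and no constant-ratio analysis for MRoB under constant independence.

A different derandomization uses conditional expectations and inspects all the demands [21, 22]. With full independence, the single-sink ratio was improved in [7]. Gupta, Kumar, Pál and Roughgarden [12] extended sampling to MRoB, and the ratio was lowered to 6.828 [4] and then to 5 [9]. These analyses use *strict cost shares*. They need the rest of the sample to have the same law whether or not a given demand is marked, which limited independence does not provide. A deterministic constant-factor MRoB algorithm without sampling appears in [18].

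Pătraşcu and Thorup [20] proved thresholds of a similar kind for hashing. The tools that we borrow are credited where they are used.

### *Organization*

Section 2 treats a single sink. Section 3 gives the polynomial lower bound for local MRoB algorithms, and Section 4 gives the algorithm that escapes it.

## 2. CONNECTED FACILITY LOCATION

We prove the following two theorems.

THEOREM 2.1. *Let $M\ge2$, $h\ge2$ and $n=\lfloor M/2\rfloor4^h$. There is a 3-wise independent distribution on $n$ marks with these properties.*

*(a) On a certain path instance, every outcome of SIMPLECFL costs at least $hZ^*/64$.*

*(b) For every sample-based algorithm there is a CFL instance, on a graph with $2^{O(h^2)}$ vertices, where its expected cost is at least $(h-1)Z^*/128$.*

THEOREM 2.2. *The expected cost of SIMPLECFL is at most $(\rho_{ST}+\pi)Z^*$ with 4-wise independent marks. It is at most $(\rho_{ST}+2+2\ln(1+n/M))Z^*$ with pairwise independent marks.*

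### 2.1 The Lower Bound

We need bits that always leave empty intervals at many scales. A *dyadic interval* is a set of the form $\{a2^i,\dots,(a+1)2^i-1\}$.

LEMMA 2.3. *There are 3-wise independent fair bits $\beta(z)$, $0\le z<4^h$, such that in every outcome $\beta$ vanishes on a family of disjoint dyadic intervals containing $4^{h-1-i}$ intervals of length $2^i$ for each $i=0,\dots,h-1$.*

PROOF. Write $z=2^hy+x$ with $0\le x,y<2^h$, and regard $x,y$ as vectors in $\mathbb F_2^h$. Choose $a,b\in\mathbb F_2^h$ and $\beta_0\in\mathbb F_2$ uniformly, and set
$$\beta(z)=\langle x,y\rangle+\langle a,x\rangle+\langle b,y\rangle+\beta_0 .$$
This is a fixed function plus a random affine function. Any three distinct points over $\mathbb F_2$ are affinely independent, so the bits are fair and 3-wise independent.

Fix the outcome. For each $y$, the function $x\mapsto\beta(z)$ is affine with slope $y+a$. For exactly $2^{h-1-i}$ values of $y$, the least significant nonzero bit of this slope is bit $i$. For such a $y$, the function is constant on each of the $2^{h-i}$ dyadic intervals of length $2^i$, and is zero on half of them. These intervals form the family. □

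Put $q=\lfloor M/2\rfloor\ge M/4$, and associate a group of $q$ demands with each $z$. Under independent marking, a group has no mark with probability at least $1-q/M\ge1/2$. We can therefore generate the marks of group $z$ from $\beta(z)$ and private randomness so that they have exactly the independent law, and all vanish when $\beta(z)=0$. Any three groups are independent, so the marks are 3-wise independent. Call the intervals of Lemma 2.3 *empty*.

PROOF OF THEOREM 2.1. (a) Take a path of $4^h$ unit edges starting at $r$, and place group $z$ at distance $z+1$ from $r$. Buying the path shows that $Z^*\le M4^h$. The demands of an empty interval of length $2^i$ pay at least $q4^i/4$ in total to reach a marked demand or the root. Summing over the family gives $qh4^h/16\ge hZ^*/64$.

(b) We hide the path in a wide version of the diamond graph of Imase and Waxman [15]. Let $G_0$ be a path of two edges of length $1/2$ between two *poles*. The graph $G_i$ consists of $4^h$ parallel *branches* between two poles, where each branch is two copies of $G_{i-1}$ in series. We use $G_{2h}$, with one pole as the root.

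For each dyadic interval of length at least 2, choose a branch number independently and uniformly. From the top down, these choices specify a pole-to-pole path through $4^h$ copies of $G_0$. Place group $z$ at the midpoint of copy number $z$. Again $Z^*\le M4^h$.

Fix the marks and an empty interval $I$ of length $2^i$, with $i\ge1$. Condition on the algorithm's coins and on all branch choices except that of $I$. This determines the copy of $G_i$ that holds the demands of $I$. It also determines the location of every marked demand, and hence the bought set $F$. There are two cases.

- If $F$ has an edge in more than half the branches of this copy, its purchases inside the copy cost at least $M4^h/4\ge q4^i/8$.
- Otherwise, with probability at least $1/2$, the branch of $I$ has no bought edge. Its demands must then rent as far as a pole of the copy, which costs $q4^i/4$ in total.

In both cases we charge $I$ at least $q4^i/8$ in expectation. Disjoint intervals have disjoint demands and edge-disjoint copies, so the expected total is at least $q(h-1)4^h/32$. Some fixed path attains this average. □

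### 2.2 The Upper Bound

Independence enters all our upper bounds through one standard moment estimate; see [5].

LEMMA 2.4. *Fix $m$ demands and put $x=m/M$. The probability that none is marked is at most $1/(1+x)$ with pairwise independent marks, and at most $1/(1+x+x^2/2)$ with 4-wise independent marks.*

PROOF. Let $p=1/M$ and $\lambda=p/(1-p)$. Let $X_j$ be the marks and put $Y_j=(p-X_j)/(1-p)$, so that $\mathbf EY_j=0$ and $\mathbf EY_j^2=\lambda$. Suppose the marks are $2d$-wise independent, and set
$$Q=\sum_{|A|\le d}\ \prod_{j\in A}Y_j,\qquad W=\sum_{i\le d}\binom mi\lambda^i .$$
Then $\mathbf EQ^2=W$, and $Q=W$ when nothing is marked. That event therefore has probability at most $1/W$. Take $d=1,2$ and use $\lambda\ge p+p^2$. □

PROOF OF THEOREM 2.2. Let an optimal solution buy the tree $T^*$, rooted at $r$, and attach demand $j$ to its vertex $v_j$ at distance $R_j$. The tree $T^*$ and the attaching paths of the marked demands have expected length at most $Z^*/M$. Hence the algorithm's purchases cost at most $\rho_{ST}Z^*$ in expectation, as in [13].

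Order the demands by increasing *key* $R_j+\mathrm{depth}(v_j)$, where depth is length along $T^*$. For a demand $j$, let $v$ be the lowest ancestor of $v_j$, possibly $v_j$ itself, whose subtree has an attached marked demand no later than $j$ in this order. If there is none, take $v=r$ and send $j$ to the root. Since the destination has no larger key, $j$ pays at most
$$2\big(R_j+\mathrm{depth}(v_j)-\mathrm{depth}(v)\big).$$

Suppose $j$ is the $m$th demand, in key order, among those attached below an edge $e$. Then $e$ lies between $v_j$ and $v$ only if the first $m$ of these demands are unmarked. With 4-wise independence, the expected number of demands that use $e$ in this way is at most
$$M\int_0^\infty\frac{dx}{1+x+x^2/2}=\frac{\pi M}{2}.$$
The expected connection cost is thus at most $2\sum_jR_j+\pi Mc(T^*)\le\pi Z^*$. With pairwise independence, replace $\pi/2$ by $\int_0^{n/M}dx/(1+x)$. □

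### 2.3 Extension to VPN Design

We use the definitions of [13, Section 3]. There are $M$ senders and at least $M$ receivers. SIMPLEVPN picks a random sender $s$, independently of the marks, and runs SIMPLECFL on the receivers with root $s$. It then connects the other senders. In this subsection $Z^*$ is the VPN optimum.

For the lower bound, put all senders at the root in Theorem 2.1(b) and make the demands receivers. Capacity $M$ along the hidden path is feasible, so the same bound holds.

For the upper bound we use an averaging argument, as in [11]. By König's theorem, the sender–receiver pairs routed over an edge $e$ in an optimal solution have a vertex cover $C_e$ no larger than the capacity of $e$. The paths of one sender $s$ give a single-sink solution in which $e$ is bought if $s\in C_e$. Otherwise $e$ is rented only by receivers in $C_e$. Averaged over $s$, this solution costs at most $\sum_ec_e|C_e|\le Z^*$.

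Connecting the other senders costs at most $2Z^*$ in expectation, whatever the marks are [13, Lemma 3.4]. So 4-wise independence gives ratio at most $\rho_{ST}+\pi+2$.

## 3. A POLYNOMIAL LOWER BOUND FOR MULTICOMMODITY RENT-OR-BUY

### 3.1 Notation and Preliminaries

We recall moat growing [1, 10]. The endpoints of marked demands are called *terminals*. The process maintains a partition of the vertices into *clusters*, initially singletons. A rule declares some of the clusters that contain terminals to be *active*.

Think of edges as segments. Each active cluster paints every edge leaving it, at unit speed from its own end. When an edge between two clusters is fully painted, it joins a forest $E^\circ$ and the clusters merge. Ties are processed one at a time. An edge that becomes internal to a cluster is declared fully painted. Statements about time $\tau$ refer to the state after all merges at that time.

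Under the *standard rule*, a cluster is active while it separates some marked demand. Let $T$ be the time at which this process stops. A sample-based algorithm is *$\gamma$-local* if both ends of every edge it buys lie within distance $\gamma T$ of a terminal.

Under any rule, a vertex in a non-singleton cluster at time $\tau$ lies within distance $\tau$ of a terminal. Indeed, by induction over merges, its distance to the terminals plus the time for which its cluster has been active is at most $\tau$. The subroutine of [9] is the standard process. Those of [4, 12] rerun the process with activity times stretched by a constant. All three are therefore $\gamma$-local for a constant $\gamma$.

THEOREM 3.1. *Fix $k\ge3$ and $\gamma\ge1$. There are arbitrarily large MRoB instances with $M=2$, $n$ demands and $O(n)$ edges, together with $k$-wise independent marks, on which every outcome of every $\gamma$-local algorithm costs $\Omega(n^{1/k})Z^*$. The implied constants depend only on $k$ and $\gamma$.*

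### 3.2 The Construction

We first show that a $k$-wise independent distribution can avoid any sufficiently rare event. This duality argument is from Austrin and Håstad [3].

LEMMA 3.2. *If $A\subseteq\{0,1\}^m$ omits less than a $9^{-k}/4$ fraction of the cube, then some distribution on $A$ has $k$-wise independent fair coordinates.*

PROOF. Map each point to the vector of its nonconstant Fourier characters of degree at most $k$. If the claim fails, the origin is outside the convex hull of the image of $A$. Then some polynomial $f$ of degree at most $k$ is positive on $A$, and has $\mathbf Ef=0$ and $\mathbf Ef^2=1$ on the uniform cube.

Bonami's inequality [19, Chapter 9] states that $\mathbf Ef^4\le9^k(\mathbf Ef^2)^2$. Hölder's inequality then gives $\mathbf E|f|\ge3^{-k}$. On the other hand,
$$\mathbf E|f|=2\,\mathbf E\max(-f,0)\le2\sqrt{\Pr[f<0]}.$$
So $\Pr[f<0]\ge9^{-k}/4$, a contradiction. □

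Put $\eta=9^{-2k}/4$ and fix an even integer $g>\gamma$. Choose $L$, and then $K$, so that
$$(1-2^{-g})^{\lfloor L/g\rfloor}<\eta,\qquad(1-2^{-L})^K<\eta .$$
A *bundle* consists of $K$ internally disjoint paths between two vertices, each with $L$ unit edges. The ends of each edge form a *short demand*. Lemma 3.2 gives two $k$-wise independent ways of marking the short demands of a bundle:

- *Open:* some path is always entirely marked. Apply the lemma to all $KL$ bits.
- *Blocked:* every path always has $g$ consecutive unmarked edges. Apply the lemma to one path, and sample the paths independently.

No $k$ marks distinguish an open bundle from a blocked one. We use bundles to conceal a random cut of a graph of high girth. Such cuts are a known obstacle to sampling edges with limited independence [2, 6].

PROOF OF THEOREM 3.1. Let $H$ have $N$ vertices, $m=\Theta(N^{k/(k-1)})$ edges, and no cycle of length at most $k$. Such graphs exist by the deletion method of Erdős [8]. The network consists of the vertices of $H$, two hubs $o_0,o_1$, and a bundle from each vertex of $H$ to each hub. The edges of $H$ are not network edges. Instead, each is a *long demand*. Buying the whole network gives $Z^*\le4NKL$.

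A uniform two-coloring of $H$ cuts fewer than $m/4$ edges with probability at most $4/m$, by Chebyshev's inequality. For large $N$, Lemma 3.2 therefore gives a $2k$-wise independent fair coloring $\chi$ that always cuts at least $m/4$ edges.

Mark the long demand $uv$ exactly when $\chi(u)=\chi(v)$. Make the bundle from $u$ to $o_{\chi(u)}$ open, and the other bundle at $u$ blocked. Given $\chi$, sample the bundles independently.

Any $k$ long demands form a forest on at most $2k$ vertices, so their marks are independent and fair. Any $k$ short marks are independent and fair even conditioned on $\chi$. Hence all the marks together are $k$-wise independent.

Fix an outcome. Under the standard rule, the ends of each marked short demand share a cluster by time $1/2$. At that time each $u$ shares a cluster with $o_{\chi(u)}$, so no marked long demand is separated either. Thus $T\le1/2$.

On each path of a blocked bundle, the middle vertex of the $g$ unmarked edges is at distance at least $g/2>\gamma T$ from every terminal. A $\gamma$-local algorithm buys neither edge at this vertex. Every route between differently colored vertices of $H$ traverses a path of a blocked bundle. So at least $m/4$ long demands each pay rent at least 2.

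The ratio is at least $m/(8NKL)$. Since $n=m+2NKL=\Theta(m)$ and $N=\Theta(m^{1-1/k})$, this is $\Omega(n^{1/k})$. □

## 4. MULTICOMMODITY RENT-OR-BUY WITH FOUR-WISE INDEPENDENCE

In Section 3 the moats stop early because the sample conspires to connect its long demands quickly. We now fix the activity times in advance from the demands' lengths, an idea introduced for cost sharing in [17]. We also retain some edges that ordinary pruning would discard. Write $D_j=\ell(s_j,t_j)$, and ignore demands with $D_j=0$.

### 4.1 The Algorithm LONGMOATS

R1. Give both terminals of each marked demand $j$ the *deadline* $3D_j$. A terminal is *alive* up to and including its deadline. Grow moats, with a cluster active while it contains an alive terminal.

R2. For every two terminals that at some time $\tau$ are alive in the same cluster, put the $E^\circ$-path between them into $F$.

R3. Suppose a vertex $v$ shares a cluster with an alive terminal $x$ at some time $\tau$, and the $E^\circ$-path from $v$ to $x$ has length more than $2\tau$ outside $F$. Add this path to $F$. Repeat until no such $v,x,\tau$ exist, and buy $F$.

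Only merge times need to be examined, and each repetition adds an edge. The running time is therefore polynomial.

THEOREM 4.1. *With any 4-wise independent marks, LONGMOATS has expected cost $O(Z^*)$.*

We record the property of moats that we use most often.

**(P)** Suppose a cluster contains a vertex of a walk at time $\tau$ and stays active until $\tau'$. Then either it contains the whole walk at time $\tau'$, or a length of at least $\tau'-\tau$ of the walk is painted during $(\tau,\tau']$. A walk of length at most $\tau'-\tau$ is always absorbed.

This holds because, until the walk is absorbed, one of its edges leaves the cluster and is being painted.

### 4.2 The Cost of Buying

Let $F^*$ be the forest bought by an optimal solution. Let $P_j$ be the simple path used by demand $j$, and let $R_j=c(P_j\setminus F^*)$ be its rent.

LEMMA 4.2. $M\,\mathbf E[c(F)]\le16Z^*$.

PROOF. Let $a(\sigma)$ be the number of active clusters at time $\sigma$, and let $Y=\int a(\sigma)\,d\sigma$. Let $\tau_1,\tau_2,\dots$ be the times associated with the paths added in Step (R3).

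We adapt the degree count of [10]. At time $\sigma$, the edges of $F$ between clusters form a forest on the clusters. A leaf of this forest contains an end of an added path that is not yet inside one cluster. The time associated with that path exceeds $\sigma$. If the leaf is inactive, that end must be the vertex $v$ of a path from Step (R3), since all other ends of such paths are still alive.

The active clusters therefore have total degree at most $2a(\sigma)+|\{i:\tau_i>\sigma\}|$. Integrating gives $c(F)\le2Y+\sum_i\tau_i$. Step (R3) ensures that $c(F)\ge2\sum_i\tau_i$, so $c(F)\le4Y$.

Now take a tree $Q$ of an optimal Steiner forest for the marked demands, and count the clusters that hold alive terminals of $Q$. When there are at least two, each of them paints an edge of $Q$. These times contribute at most $c(Q)$ to $Y$. The other times contribute at most the largest deadline in $Q$, which is at most $3c(Q)$.

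So $c(F)$ is at most 16 times the length of the optimal Steiner forest. The expectation of that length is at most $c(F^*)+\sum_jR_j/M=Z^*/M$. □

### 4.3 The Cost of Renting

A path $P_j$ may pass through many bought trees. We first arrange for it to need only one. A reduction of this kind is used in [18]; we prove the form we need.

LEMMA 4.3. *There is a subgraph $H$ with $c(H)\le3c(F^*)$ such that, for every $j$, either $D_j\le2R_j$ or some component $C$ of $H$ satisfies $\ell(s_j,C)+\ell(t_j,C)\le2R_j$.*

PROOF. Start with $H$ empty and process the demands by nonincreasing $R_j$. Add to $H$ the path $P_j$, together with all trees of $F^*$ that it meets, in either of two cases:

(i) the trees met by $P_j$ and not yet contained in $H$ have total length at least $R_j$;

(ii) case (i) fails, but $P_j$ meets two components of $H$.

The values $R_j$ in case (i) sum to at most $c(F^*)$. Case (i) raises the number of components by at most one, and case (ii) lowers it. So each occurrence of (ii) can be matched with a distinct earlier occurrence of (i), whose rent is no smaller. This gives $c(H)\le3c(F^*)$.

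If $P_j$ is added, the claim for $j$ is clear. Otherwise $P_j$ meets at most one component of the current $H$ and has length at most $2R_j$ outside it. The claim follows in this case too. □

Demands with $D_j\le2R_j$ pay at most $2Z^*$ in total. Assign every other demand to its component. Fix a component $C$ and a walk of length $L\le2c(C)$ that visits all its vertices. Identify this walk with $[0,L]$. Give each endpoint $u$ of an assigned demand a *position* $z_u$ on the walk, at a vertex of $C$ nearest to $u$.

A *scale* is a number $\theta=2^i$ with $i\in\mathbb Z$. An endpoint $u$ of demand $j$ is *eligible* at scale $\theta$ if
$$2R_j\le\theta\le D_j/4 .$$
Since $D_j\le2R_j+L$, eligibility implies $\theta\le L$. Positions and eligibility do not depend on the marks.

An eligible $u$ is *safe* at $\theta$ if, at time $2\theta$, the cluster of $z_u$ contains a terminal with deadline at least $12\theta$. Such a terminal is a *witness*.

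LEMMA 4.4. *The rent of an assigned demand $j$ is at most $48R_j+24\sum\theta$, where the sum is over the eligible scales at which some endpoint of $j$ is unsafe.*

PROOF. If there is no eligible scale, then $D_j<16R_j$. Otherwise let $\theta^*$ be the largest one, so that $D_j<8\theta^*$. If an endpoint is unsafe at $\theta^*$, we are done.

Suppose both endpoints are safe at all scales from an eligible $\theta$ up to $\theta^*$. The witnesses of one endpoint at scales $\phi$ and $2\phi$ are alive in the same cluster at time $4\phi$. Step (R2) therefore connects them.

By (P), an endpoint joins the cluster of its scale-$\phi$ witness by time $3\phi$. By (P) again, the two witnesses at scale $\theta^*$ share a cluster by time $3\theta^*+D_j<11\theta^*$. So all these witnesses are connected in $F$. By Step (R3), each endpoint is within $\ell_F$-distance $6\theta$ of its scale-$\theta$ witness. The rent is thus at most $12\theta$.

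Take $\theta$ as small as possible. Then either $\theta<4R_j$, or $\theta/2$ is an unsafe eligible scale. If there is no smallest $\theta$, the rent is zero. □

It remains to count unsafe endpoints. The difficulty is that the sample decides which parts of the walk are still unpainted. It could try to place its long unmarked stretches exactly there. The next proof allows for arbitrary correlation of this kind.

LEMMA 4.5. *The expected sum of $\theta$, over all pairs $(u,\theta)$ with $u$ eligible and unsafe at $\theta$, is $O(ML)$.*

PROOF. At each scale, list the eligible endpoints in order of position. Any $m$ endpoints belong to at least $m/2$ demands. By Lemma 2.4,
$$\Pr[m\text{ given endpoints are all unmarked}]\le 8M^2/m^2. \tag{4.1}$$
The expected number of endpoints listed before any marked one is therefore $O(M)$. The scales up to $L$ sum to at most $2L$, so these endpoints contribute $O(ML)$.

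*Runs.* Divide the rest of the list into *runs*, each consisting of a marked endpoint and the unmarked endpoints that follow it. The *size* of a run is its number of unmarked endpoints. Its *span* is the subwalk between its first and last positions. Say that a point of $[0,L]$ is *painted at scale $\theta$* if it is first painted during $(\theta,2\theta]$.

A marked eligible endpoint absorbs its own position by time $\theta$ and has deadline at least $12\theta$, so it is safe. Call a run *bad* if it contains an unsafe endpoint. By (P), a length of at least $\theta$ in the span of a bad run is painted at scale $\theta$. Spans at one scale have disjoint interiors, and each point is painted at one scale at most. Hence the scales of all bad runs sum to at most $L$. In particular, runs of size less than $24\lceil M\rceil$ contribute $O(ML)$.

Fix $m=2^i\lceil M\rceil$ with $i\ge3$, and put $\varepsilon=8M^2/m^2\le1/8$. We shall prove that
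$$\mathbf E\sum_\theta\theta\cdot\#\{\text{bad runs at }\theta\text{ of size in }[3m,6m)\}=O\big(L\varepsilon\log(1/\varepsilon)\big). \tag{4.2}$$
Multiplying by $6m$ and summing over $i$ gives $O(ML\sum_i i2^{-i})=O(ML)$, as required.

*Blocks.* At each scale with at least $3m$ eligible endpoints, cut the list into consecutive blocks of $m$, adding any remainder to the last block. Cut $[0,L]$ at vertices into corresponding subwalks $I_B$, so that $I_B$ contains the positions of block $B$. These choices are deterministic. Write $\theta_B$ for the scale of $B$.

A run counted in (4.2) meets at most seven blocks and contains an entirely unmarked block. So it meets a block $B$ such that

(a) a length of at least $\theta_B/7$ in $I_B$ is painted at scale $\theta_B$; and

(b) some block within six places of $B$ is entirely unmarked.

Each block meets at most two such runs. It thus suffices to bound the expected sum of $\theta_B$ over the blocks that satisfy (a) and (b). By (4.1), event (b) has probability at most $13\varepsilon$.

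Let $w_\theta(x)$ be the probability that $x\in[0,L]$ is unpainted at time $\theta$. If $x$ is painted at scale $\theta$, set $W(x)=w_\theta(x)$. If it is painted at no scale, set $W(x)=\infty$. The events "$x$ is unpainted at time $\theta$" are nested, so
$$\Pr[W(x)\le y]\le y\qquad\text{for all }y\ge0. \tag{4.3}$$
Call $B$ *exposed* if $w_{\theta_B}\ge2\varepsilon$ on a subset of $I_B$ of length $\theta_B/14$. This property is also deterministic.

*Unexposed blocks.* If an unexposed block satisfies (a), then a length of at least $\theta_B/14$ in $I_B$ is painted at scale $\theta_B$ and has $W<2\varepsilon$. No length is counted for two blocks. By (4.3), these blocks contribute at most $28\varepsilon L$ in expectation.

*Exposed blocks.* Give each point the weight $1/\max(W(x),2\varepsilon)$. By (4.3), the expected total weight of $[0,L]$ is at most
$$L\int_0^{1/(2\varepsilon)}\min(1,1/y)\,dy=L\Big(1+\ln\frac1{2\varepsilon}\Big).$$

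Let $B$ be exposed, and write $\theta=\theta_B$. Choose $A\subseteq I_B$ of length $\theta/14$ on which $w_\theta$ is as large as possible. Then $w_\theta\ge2\varepsilon$ on $A$.

Suppose $B$ has a marked endpoint. By (P), either all of $I_B$ is painted by time $2\theta$, or a length of at least $\theta$ in it is painted at scale $\theta$. In both cases, the part of $I_B$ painted at scale $\theta$ has weight at least
$$\int_A\frac{\mathbf 1[x\text{ is unpainted at time }\theta]}{w_\theta(x)}\,dx .$$
In the first case this part contains the unpainted points of $A$. In the second case it is longer than $A$, and $A$ minimizes the integral of $1/\max(w_\theta,2\varepsilon)$ among subsets of $I_B$ of its length.

For $x\in A$, the probability that $x$ is unpainted at time $\theta$ and $B$ has a marked endpoint is at least $w_\theta(x)-\varepsilon\ge w_\theta(x)/2$. So $B$ accounts for expected weight at least $\theta_B/28$. It follows that
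$$\sum_{B\text{ exposed}}\theta_B\le28L\Big(1+\ln\frac1{2\varepsilon}\Big).$$
Each exposed block satisfies (b) with probability at most $13\varepsilon$. This proves (4.2), and with it the lemma. □

PROOF OF THEOREM 4.1. Sum Lemmas 4.4 and 4.5 over the components of $H$. The expected rent is $O(\sum_jR_j+Mc(H))$, which is $O(Z^*)$ by Lemma 4.3. Lemma 4.2 bounds the purchases. □

## 5. CONCLUSIONS

A 3-wise independent sample can withhold the information needed to design a good network, even with one sink. A 4-wise independent sample suffices even with many commodities. However, local algorithms cannot use such a sample: their constant ratios under full independence become polynomial under $k$-wise independence, for every fixed $k\ge3$.

We have not optimized the constant in Theorem 4.1, and we have not treated the multi-stage buy-at-bulk algorithm of [13]. Does SIMPLECFL keep its original ratio $2+\rho_{ST}$ with 4-wise independent marks? Does $O(\log n)$-wise independence restore a constant ratio for the local algorithms?
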